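# A Short Proof of Exact Satisfaction Guarantees for Calibrated Data-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Sun and Yurochkin derived the Gaussian limit of the population constraint values of a model trained under $\chi^2$-robust constraints. Their proof first obtains the limit law of the trained parameter from a general theorem on perturbed stochastic programs. We give a self-contained proof that avoids this step. One comparison with an explicit feasible point shows that the training constraints have negligible slack, and the theorem reduces to the central limit theorem at the population optimum. The original proof uses a uniformity condition that does not follow from its listed assumptions, and we show that the statement is false under those assumptions alone. Our proof works under that condition, and also under a classical domination condition.

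## 1 Motivation

A model trained under a fairness, churn or budget constraint meets the constraint on its training sample, but its user needs the constraint to hold in the population. The target is

$$
\theta^\star\in\operatorname*{argmin}_{\theta\in\Theta}\{F(\theta): G_k(\theta)\le0,\ k=1,\dots,K\},\tag{1.1}
$$

where $\Theta\subset\mathbb R^d$, $F(\theta)=\mathbb E_{P_0}[f(\theta;Z)]$ and $G_k(\theta)=\mathbb E_{P_0}[g_k(\theta;Z)]$. Let $\widehat P_n$ be the empirical distribution of IID samples $Z_1,\dots,Z_n\sim P_0$, and define the $\chi^2$ ball of probability measures

$$
\mathcal U(\rho)=\Big\{P\ll\widehat P_n:\ \int\Big(\frac{dP}{d\widehat P_n}-1\Big)^2d\widehat P_n\le\frac\rho n\Big\}.
$$

For fixed $\rho_1,\dots,\rho_K\ge0$, Xue, Sun and Yurochkin [12] study

$$
\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\{\widehat F(\theta):\widehat G_k(\theta)\le0,\ k=1,\dots,K\},\tag{1.2}
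$$

where $\widehat F(\theta)=\mathbb E_{\widehat P_n}[f(\theta;Z)]$ and $\widehat G_k(\theta)=\sup_{P\in\mathcal U(\rho_k)}\mathbb E_P[g_k(\theta;Z)]$. Write $\mathbf G=(G_1,\dots,G_K)^\top$, and similarly $\widehat{\mathbf G}$. Their main theorem gives the limit law of $\sqrt n\,\mathbf G(\widehat\theta_n)$, and hence the limiting probability that $\widehat\theta_n$ is feasible for (1.1).

We prove it by showing directly that

$$
\mathbf G(\widehat\theta_n)=-\widehat{\mathbf G}(\theta^\star)+o_P(n^{-1/2}).\tag{1.3}
$$

The proof has three useful features.

1. **No limit law for the parameter.** A single inequality bounds the slack in (1.2) and gives the only rate we need, $\widehat\theta_n-\theta^\star=o_P(n^{-1/4})$.
2. **One variance expansion.** The robust constraint is expanded only at $\theta^\star$, and the expansion is never differentiated.
3. **Elementary tools.** We use calculus, the Cauchy–Schwarz inequality, the law of large numbers and the central limit theorem.

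Sections 2 and 3 state the results for one and for several constraints. Section 4 shows that the uniformity condition cannot be dropped, Section 5 treats non-differentiable constraints, and Section 6 concludes. The whole proof of the main theorem is in Appendix B.

### 1.1 Related work

The closest work is [12], which contains the only earlier proof we know. It invokes Theorem 6.6.2 of Rubinstein and Shapiro [9], which identifies the limit of $\sqrt n(\widehat\theta_n-\theta^\star)$ with the solution of a random quadratic program. To apply that theorem, it imports a locally uniform variance expansion from Duchi and Namkoong [3], differentiates it, and finds the joint limit of the constraints and the gradient of the Lagrangian. It then inverts the Karush–Kuhn–Tucker (KKT) block matrix and applies the delta method, at which point all gradient and Hessian terms cancel. We need none of these steps.

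Several of our ingredients are standard. Bounding a perturbed optimal value from above by a feasible point and from below by the Lagrangian is a basic method of perturbation analysis [1]; see [10] for optimal values of stochastic programs. Our observation is that, if the slack term is kept, this comparison yields (1.3). Absorbing a random remainder into quadratic growth is familiar from M-estimation [8], and the relation between unique multipliers and constraint qualifications is due to Kyparisis [4]. Lemma B.1 is the Cauchy–Schwarz calculation of [3, §2.1], combined with a bound on sample maxima used by Owen [7].

Other work calibrates related guarantees. Lam [5] chooses a radius that protects all $\theta$ simultaneously. Lam and Qian [6] apply Gaussian margins on held-out data along a solution path. Duchi, Glynn and Namkoong [2] prove uniform expansions over Donsker classes and obtain confidence bounds for optimal values.

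## 2 Single expected value constraint

To treat the cost and the constraints together, put $g_0=f$ and $\rho_0=0$, so that $G_0=F$ and $\widehat G_0=\widehat F$. Let

$$
e_k=\widehat G_k-G_k,\qquad k=0,\dots,K.
$$

When $K=1$, the quantity of interest is $G_1(\widehat\theta_n)=\widehat G_1(\widehat\theta_n)-e_1(\widehat\theta_n)$. The first term should be negligible, because slack in a constraint with a positive multiplier is costly. The error $e_1(\widehat\theta_n)$ should be close to $e_1(\theta^\star)=\widehat G_1(\theta^\star)$. This is the reason for (1.3).

The four assumptions of [12] are as follows, stated for any $K$.

1. **Smoothness and concentration.** For $k=0,\dots,K$, each $g_k(\cdot;z)$ is $C^2$, and $g_k(\theta^\star;Z)$ and $\nabla g_k(\theta^\star;Z)$ are sub-Gaussian. We use only their second moments.
2. **Uniqueness.** The set $\Theta$ is compact. Problem (1.1) has exactly one solution $\theta^\star$, which is interior to $\Theta$ and has exactly one vector $\lambda^\star$ of Lagrange multipliers.
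3. **Strict complementarity.** Every $\lambda_k^\star$ is positive.
4. **Positive definiteness.** The function $F+\lambda^{\star\top}\mathbf G$ has a positive definite Hessian at $\theta^\star$.

As in [12, Appendix B], $F$ and $\mathbf G$ are understood to be $C^2$ near $\theta^\star$. The proof there also uses condition (v) of the result it quotes from [9]. This condition includes, for $k=0,\dots,K$ and a neighborhood $B$ of $\theta^\star$,

$$
\nabla e_k(\theta^\star)=O_P(n^{-1/2}),\qquad
\sup_{\theta\in B}\frac{\|\nabla e_k(\theta)-\nabla e_k(\theta^\star)\|}{n^{-1/2}+\|\theta-\theta^\star\|}=o_P(1).\tag{2.1}
$$

It is asserted in [12] that Assumption 1 implies (v). That implication fails, and Section 4 shows that the theorem itself fails under Assumptions 1–4 alone. We therefore list the condition explicitly, together with an alternative that is easy to check.

5. **Local uniformity.** On a sufficiently small closed ball $B\subset\Theta$ centered at $\theta^\star$, each $k=0,\dots,K$ satisfies at least one of the following:
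   - (a) $\|\nabla e_k(\theta)\|\le O_P(n^{-1/2})+o_P(1)\|\theta-\theta^\star\|$, uniformly over the points of $B$ at which $e_k$ is differentiable;
   - (b) $\mathbb E_{P_0}\sup_{\theta\in B}\|\nabla^2g_k(\theta;Z)\|<\infty$.

By the triangle inequality, (2.1) implies 5(a). **Our results therefore cover every problem to which the proof in [12] applies.**

Write $\sigma_k^2=\operatorname{Var}_{P_0}[g_k(\theta^\star;Z)]$.

**Theorem 2.1** (cf. [12, Theorem 2.1]). *Let $K=1$ and let Assumptions 1–5 hold. If $\widehat\theta_n$ solves (1.2) and $\widehat\theta_n\to\theta^\star$ in probability, then*

$$
\sqrt n\,G_1(\widehat\theta_n)\xrightarrow{d}\mathcal N(-\sqrt{\rho_1}\,\sigma_1,\ \sigma_1^2).
$$

The ratio of the mean to the standard deviation does not depend on $P_0$, which is what makes calibration possible.

**Corollary 2.2.** *If in addition $\sigma_1>0$ and $\sqrt{\rho_1}$ is the standard normal $1-\alpha$ quantile, where $0<\alpha\le\frac12$, then $\mathbb P\{G_1(\widehat\theta_n)\le0\}\to1-\alpha$.*

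## 3 Multiple expected value constraints

With several constraints the slacks form a nonnegative vector. All multipliers are positive, so a bound on the multiplier-weighted sum of the slacks controls each of them. The general case thus needs no further idea.

Let $\mu=(\sqrt{\rho_k}\,\sigma_k)_{k=1}^K$, and let $\Sigma$ be the covariance matrix of $(g_k(\theta^\star;Z))_{k=1}^K$.

**Theorem 3.1** (cf. [12, Theorem 3.1]). *Let Assumptions 1–5 hold. If $\widehat\theta_n$ solves (1.2) and $\widehat\theta_n\to\theta^\star$ in probability, then (1.3) holds and*

$$
\sqrt n\,\mathbf G(\widehat\theta_n)\xrightarrow{d}\mathcal N(-\mu,\Sigma).
$$

**Corollary 3.2.** *If in addition every $\sigma_k>0$, then*

$$
\mathbb P\{\mathbf G(\widehat\theta_n)\le0\}\to\mathbb P\{U_k\le\sqrt{\rho_k}\text{ for all }k\},
$$

*where $U$ is a centered Gaussian vector with covariances $\Sigma_{jk}/(\sigma_j\sigma_k)$.*

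The theorem requires no convexity and allows $\Sigma$ to be singular. The corollaries need $\sigma_k>0$, which is also implicit in the normalization used in [12].

## 4 A counterexample without local uniformity

Assumption 1 controls the randomness only at the point $\theta^\star$. Rare observations can still create deep wells in $\widehat F$ at nearby points.

Let $\Theta=[-1,1]$, $K=1$ and $Z=(\xi,M)$, where $\xi\sim\mathcal N(0,1)$ is independent of $M$ and $\mathbb P\{M=j\}=2^{-j}$ for $j\ge1$. Choose smooth functions $\psi_j$ with range $[-1,1]$ and compact support in $I_j=(-\frac1j,-\frac1{j+1})$. Set

$$
f(\theta;Z)=\theta^2-\theta+8^M\xi\,\psi_M(\theta),\qquad g_1(\theta;Z)=\theta+\xi.
$$

**Proposition 4.1.** *This problem satisfies Assumptions 1–4. For every $\rho_1\ge0$, solutions of (1.2) satisfy $\widehat\theta_n\to\theta^\star$ and $\sqrt n\,G_1(\widehat\theta_n)\to-\infty$ in probability.*

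The proof is in Appendix D.

## 5 Application to non-differentiable constraints

The newsvendor and fairness examples of [12] involve kinks and indicators, so they violate Assumption 1. Our comparison argument does not differentiate the sample functions, and a standard empirical process lemma extends it to such integrands.

**Proposition 5.1.** *Keep Assumptions 2–4, with $F$ and $\mathbf G$ of class $C^2$ near $\theta^\star$. For each $k=0,\dots,K$, suppose that $\{g_k(\theta;\cdot):\theta\in B\}$ is a $P_0$-Donsker class of square-integrable functions, and that*

$$
\mathbb E_{P_0}\sup_{\|\theta-\theta^\star\|\le\eta}|g_k(\theta;Z)-g_k(\theta^\star;Z)|^2\to0\quad\text{as }\eta\downarrow0.\tag{5.1}
$$

*Then Theorem 3.1 and Corollary 3.2 hold without Assumptions 1 and 5.*

The proof is in Appendix E. The conditions on $g_k$ hold for square-integrable functions that are Lipschitz in $\theta$ with a square-integrable constant [11, Example 19.7], including the newsvendor integrands. Because half-spaces form a VC class, they also hold for rate constraints $a(Z)\mathbf 1\{\theta^\top X\ge0\}-\varepsilon$ with a fixed bounded weight $a$, provided $\mathbb P\{\theta^{\star\top}X=0\}=0$. The proposition does not address the estimated weights or the surrogate algorithm used in the fairness experiments of [12].

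## 6 Summary and discussion

To first order, the population constraint value at the trained parameter is the negative of the robust constraint value at the population optimum. This identity explains why the limit in [12] involves neither the cost nor any derivative, and a single optimality comparison proves it. Strict complementarity enters twice: it makes the constraint gradients independent, and it makes every slack costly. When an active constraint has a zero multiplier, the comparison does not control its slack, and a finer analysis is needed.

## References

[1] J. F. Bonnans and A. Shapiro. Optimization problems with perturbations: a guided tour. *SIAM Review* 40, 1998.

[2] J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. arXiv:1610.03425.

[3] J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. arXiv:1610.02581.

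[4] J. Kyparisis. On uniqueness of Kuhn–Tucker multipliers in nonlinear programming. *Mathematical Programming* 32, 1985.

[5] H. Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. arXiv:1605.09349.

[6] H. Lam and H. Qian. Combating conservativeness in data-driven optimization under uncertainty: a solution path approach. arXiv:1909.06477.

[7] A. Owen. Empirical likelihood ratio confidence regions. *Annals of Statistics* 18, 1990.

[8] D. Pollard. New ways to prove central limit theorems. *Econometric Theory* 1, 1985.

[9] R. Y. Rubinstein and A. Shapiro. *Discrete Event Systems*. Wiley, 1993.

[10] A. Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research* 30, 1991.

[11] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[12] S. Xue, Y. Sun and M. Yurochkin. Calibrated data-dependent constraints with exact satisfaction guarantees. *NeurIPS*, 2022. arXiv:2301.06195.

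## A Proofs of Theorem 2.1 and Corollary 2.2

Take $K=1$ in Theorem 3.1 and Corollary 3.2. $\square$

## B Proof of Theorem 3.1

For a random $r_n\ge0$, the notation $o_P(r_n)$ means $r_n\cdot o_P(1)$. The first lemma concerns a single fixed function.

**Lemma B.1.** *Fix $\rho\ge0$ and a function $h$. If $\mathbb E_{P_0}|h|<\infty$, then $\sup_{P\in\mathcal U(\rho)}|\mathbb E_Ph-\mathbb E_{P_0}h|=o_P(1)$. If $\mathbb E_{P_0}h^2<\infty$, this supremum is $O_P(n^{-1/2})$, and*

$$
\sup_{P\in\mathcal U(\rho)}\mathbb E_Ph=\mathbb E_{\widehat P_n}h+\sqrt{\rho\operatorname{Var}_{P_0}[h]/n}+o_P(n^{-1/2}).
$$

*Proof.* Let $h_i=h(Z_i)$, with mean $\bar h$ and variance $s^2=\frac1n\sum_i(h_i-\bar h)^2$. Members of $\mathcal U(\rho)$ put weights $(1+u_i)/n$ on the $Z_i$, where $u_i\ge-1$, $\sum u_i=0$ and $\sum u_i^2\le\rho$. By Cauchy–Schwarz,

$$
|\mathbb E_Ph-\bar h|=\Big|\frac1n\sum_iu_i(h_i-\bar h)\Big|\le s\sqrt{\rho/n}.\tag{B.1}
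$$

If $\mathbb E_{P_0}|h|^p<\infty$, then $\max_i|h_i|^p=o_P(n)$, because $nP_0\{|h|^p>\epsilon n\}\to0$ for every $\epsilon>0$. For $p=1$ this gives $s^2\le\max_i|h_i|\cdot\frac1n\sum_i|h_i|=o_P(n)$. For $p=2$ we have $s^2\to\operatorname{Var}_{P_0}[h]$. Both bounds now follow from (B.1), with the law of large numbers or the central limit theorem for $\bar h$.

The expansion is trivial if $\operatorname{Var}_{P_0}[h]=0$. Otherwise, take $u_i=\sqrt{\rho/n}\,(h_i-\bar h)/s$, which gives $\mathbb E_Ph=\bar h+s\sqrt{\rho/n}$. This choice is admissible with probability tending to one, since $\max_i|u_i|=o_P(1)$. $\square$

The second lemma is the only place where Assumption 5 is used.

**Lemma B.2.** *For $k=0,\dots,K$ and any random sequence $\theta_n\to\theta^\star$ in probability,*

$$
e_k(\theta_n)=e_k(\theta^\star)+o_P\big(n^{-1/2}+\|\theta_n-\theta^\star\|^2\big).\tag{B.2}
$$

*Proof.* Put $t=\|\theta_n-\theta^\star\|=o_P(1)$. It suffices to bound the increment by $O_P(n^{-1/2})t+o_P(t^2)$. Write $e_k=\sup_{P\in\mathcal U(\rho_k)}\phi_P$, where $\phi_P(\theta)=(\mathbb E_P-\mathbb E_{P_0})g_k(\theta;Z)$.

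*Under 5(a).* For a given sample, the $\phi_P$ have a common Lipschitz constant on $B$, so $e_k$ is Lipschitz there. Its Lipschitz constant on the ball of radius $t$ about $\theta^\star$ is the essential supremum of $\|\nabla e_k\|$ on that ball. By 5(a), this is $O_P(n^{-1/2})+o_P(t)$.

*Under 5(b).* Let $w_\eta(Z)=\sup_{\|\theta-\theta^\star\|\le\eta}\|\nabla^2g_k(\theta;Z)-\nabla^2g_k(\theta^\star;Z)\|$. By dominated convergence, we may differentiate twice under $\mathbb E_{P_0}$, and $\mathbb E_{P_0}w_\eta\to0$ as $\eta\downarrow0$. Apply Lemma B.1 to $w_\eta$ and to the entries of $\nabla g_k(\theta^\star;\cdot)$ and $\nabla^2g_k(\theta^\star;\cdot)$. Uniformly in $P$,

$$
\nabla\phi_P(\theta^\star)=O_P(n^{-1/2}),\qquad
\sup_{\|\theta-\theta^\star\|\le\eta}\|\nabla^2\phi_P(\theta)\|\le2\,\mathbb E_{P_0}w_\eta+o_P(1).
$$

On the event $t\le\eta$, Taylor's theorem bounds the increment of every $\phi_P$, and hence of $e_k$, by $O_P(n^{-1/2})t+(\mathbb E_{P_0}w_\eta+o_P(1))t^2$. Since $\eta$ is arbitrarily small, the claim follows. $\square$

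*Proof of Theorem 3.1.* Let $J$ be the $K\times d$ Jacobian of $\mathbf G$ at $\theta^\star$. Since $\lambda^\star>0$, the KKT conditions read

$$
\mathbf G(\theta^\star)=0,\qquad\nabla F(\theta^\star)=-J^\top\lambda^\star.
$$

If $J^\top y=0$ for some $y\ne0$, then $\lambda^\star+\tau y$ would be another multiplier for small $\tau\neq0$. Hence $J$ has full row rank, and $JA=I_K$ for some matrix $A$. By Assumption 4, there is $c>0$ such that

$$
c\|\theta-\theta^\star\|^2\le F(\theta)-F(\theta^\star)+\lambda^{\star\top}\mathbf G(\theta)\quad\text{near }\theta^\star.\tag{B.3}
$$

Let $W=\widehat{\mathbf G}(\theta^\star)=(e_k(\theta^\star))_{k=1}^K$. Lemma B.1 and the central limit theorem give $\sqrt n\,W\xrightarrow{d}\mathcal N(\mu,\Sigma)$. Put

$$
S=-\widehat{\mathbf G}(\widehat\theta_n)\ge0,\qquad t=\|\widehat\theta_n-\theta^\star\|,\qquad r=n^{-1/2}+t^2.
$$

By (B.2),

$$
\mathbf G(\widehat\theta_n)=-W-S+o_P(r).\tag{B.4}
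$$

It remains to show that the slack $S$ and $t^2$ are both $o_P(n^{-1/2})$.

Fix $\epsilon>0$, let $\mathbf 1\in\mathbb R^K$ be the all-ones vector, and define

$$
v=W+\epsilon n^{-1/2}\mathbf 1,\qquad\widetilde\theta=\theta^\star-Av.
$$

Since $v=O_P(n^{-1/2})$, the point $\widetilde\theta$ lies in $\Theta$ with probability tending to one. A first-order expansion of $\mathbf G$ and (B.2) give

$$
\widehat{\mathbf G}(\widetilde\theta)=-v+W+o_P(n^{-1/2})=-\epsilon n^{-1/2}\mathbf 1+o_P(n^{-1/2}).
$$

So, with probability tending to one, $\widetilde\theta$ is feasible for (1.2) and $\widehat F(\widehat\theta_n)\le\widehat F(\widetilde\theta)$. Apply (B.2) with $k=0$ to both sides. The term $e_0(\theta^\star)$ cancels, leaving

$$
F(\widehat\theta_n)-F(\theta^\star)\le F(\widetilde\theta)-F(\theta^\star)+o_P(r)=\lambda^{\star\top}v+o_P(r).\tag{B.5}
$$

Substitute (B.4) and (B.5) into (B.3) at $\theta=\widehat\theta_n$. Now $W$ cancels:

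$$
ct^2+\lambda^{\star\top}S\le\epsilon n^{-1/2}\lambda^{\star\top}\mathbf 1+o_P(r).
$$

With probability tending to one, the remainder is at most $\epsilon n^{-1/2}+ct^2/2$, and then

$$
\sqrt n\,\big(ct^2/2+\lambda^{\star\top}S\big)\le\epsilon\,(1+\lambda^{\star\top}\mathbf 1).
$$

The left side does not depend on $\epsilon$. Since $S\ge0$ and every $\lambda_k^\star>0$, both $t^2$ and $S$ are $o_P(n^{-1/2})$. Thus (B.4) becomes (1.3), and

$$
\sqrt n\,\mathbf G(\widehat\theta_n)=-\sqrt n\,W+o_P(1)\xrightarrow{d}\mathcal N(-\mu,\Sigma).\qquad\square
$$

## C Proof of Corollary 3.2

By Theorem 3.1, the vector $(\sqrt n\,G_k(\widehat\theta_n)/\sigma_k)_k$ converges in distribution to $(U_k-\sqrt{\rho_k})_k$. Each $U_k$ is standard normal, so the limit gives no mass to the boundary of the nonpositive orthant. The probabilities of that orthant therefore converge. $\square$

## D Proof of Proposition 4.1

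At a fixed $\theta$, at most one $\psi_j(\theta)$ is nonzero, so the noise in $f$ is integrable and centered. Thus $F(\theta)=\theta^2-\theta$, $G_1(\theta)=\theta$ and $(\theta^\star,\lambda^\star)=(0,1)$, and the Lagrangian is $\theta^2$. The sample functions are smooth, and $(f,f',g_1,g_1')=(0,-1,\xi,1)$ at $\theta=0$. Assumptions 1–4 follow.

Put $T_j=\sum_{i:M_i=j}\xi_i$. Then

$$
\widehat F=F+\frac1n\sum_j8^jT_j\psi_j,\qquad\widehat G_1(\theta)=\theta+\widehat G_1(0),
$$

and $\widehat G_1(0)=O_P(n^{-1/2})$ by Lemma B.1. Let $\ell=\lceil2\log_2n\rceil$ and $m=\lceil\frac12\log_2n\rceil$. Each of the following events has probability tending to one.

- All $M_i\le\ell$. The failure probability is at most $n2^{-\ell}\le1/n$.
- The intervals $I_1,\dots,I_\ell$ are feasible for (1.2), since $\sqrt n/(\ell+1)\to\infty$.
- $|T_m|\ge1$. Given the $M_i$, the variable $T_m$ is centered normal, and its variance is a binomial count with mean $n2^{-m}\ge\sqrt n/2$.

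On these events, some feasible point of $I_m$ has $\widehat F\le2-8^m/n\le2-\sqrt n$. Outside $I_1\cup\dots\cup I_\ell$ we have $\widehat F=F\ge-\frac14$. For any fixed $q$, on $I_1\cup\dots\cup I_q$ we have

$$
\widehat F\ge-\tfrac14-8^q\,\tfrac1n\textstyle\sum_i|\xi_i|,
$$

and the right side is bounded in probability. Hence, with probability tending to one, every minimizer lies in some $I_j$ with $q<j\le\ell$, so that

$$
-\frac1{q+1}<\widehat\theta_n<-\frac1{\ell+1}.
$$

Since $q$ is arbitrary, $\widehat\theta_n\to0$ in probability. The upper bound gives $\sqrt n\,G_1(\widehat\theta_n)=\sqrt n\,\widehat\theta_n\to-\infty$ in probability. $\square$

## E Proof of Proposition 5.1

Only (B.2) needs a new proof. Let $\theta_n\to\theta^\star$ in probability and put $h_n=g_k(\theta_n;\cdot)-g_k(\theta^\star;\cdot)$. Inequality (B.1) holds for every sample and every function, so

$$
\sqrt n\,|e_k(\theta_n)-e_k(\theta^\star)|\le\sqrt n\,\big|(\mathbb E_{\widehat P_n}-\mathbb E_{P_0})h_n\big|+\big(\rho_k\,\mathbb E_{\widehat P_n}h_n^2\big)^{1/2}.
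$$

For each $\eta>0$, with probability tending to one, $h_n^2$ is bounded by the supremum in (5.1). By (5.1) and the law of large numbers, both $\mathbb E_{P_0}h_n^2$ and $\mathbb E_{\widehat P_n}h_n^2$ are $o_P(1)$. This handles the second term.

For the first term we use [11, Lemma 19.24]: if random functions $\gamma_n$ lie in a $P_0$-Donsker class and $\int(\gamma_n-\gamma)^2dP_0\to0$ in probability for some $\gamma\in L^2(P_0)$, then $\sqrt n(\mathbb E_{\widehat P_n}-\mathbb E_{P_0})(\gamma_n-\gamma)\to0$ in probability. Taking $\gamma_n=g_k(\theta_n;\cdot)$ and $\gamma=g_k(\theta^\star;\cdot)$ shows that the first term is also $o_P(1)$, which proves (B.2). $\square$
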